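\documentclass[]{article}
\usepackage{times,url}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{On Reducing the Dimension in {\LARGE$l_p$} for {\LARGE$p>2$}\\ (When the Error Is Small)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose we want to replace a data matrix $\mathbf{A}\in\R^{n\times D}$ by a matrix with only $d$ columns, keeping all pairwise $l_p$ distances between rows to within a factor $1+\eps$. For $p=2$, $d=O(\eps^{-2}\log n)$ suffices. For $p>2$ it was recently shown that $d=n^{o(1)}$ suffices when $\eps$ is fixed.

We show that for every fixed $p>2$ the cost of accuracy is exponential. If $\eps=o(1/\log^2 n)$, some data sets require $d\ge n^{1-o(1)}$, even for nonlinear and data-dependent maps. In the other direction, $\log d=O\big((\eps^{-1/2}\log n)^{p/(2p-1)}\big)$ always suffices, which gives $d=n^{o(1)}$ as soon as $\eps\,(\log n)^{2-2/p}\to\infty$.

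For data of bounded aspect ratio the bounds match: the optimal dimension is $e^{\Theta(1/\sqrt\eps)}\log n$.
\end{abstract}

\section{Introduction}

This study asks how many coordinates are needed to represent the $l_p$ distances among $n$ points with relative error $\eps$, when $p>2$.

For $p=2$ the Johnson--Lindenstrauss lemma \cite{JL} gives $O(\eps^{-2}\log n)$ coordinates. Li \cite{Li} sought a comparable reduction for $p=4,6,\dots$, by expanding $\sum_i(x_i-y_i)^p$ into inner products and projecting each of them. His estimators are unbiased, but their variances are not controlled by the distance being estimated. Indeed, sketches of size independent of $D$ that are chosen without seeing the data cannot achieve a bounded relative error \cite{SS,BJKS}. Linear maps fail even if they may depend on the data \cite{LMN}.

This leaves nonlinear, data-dependent maps. A map $f:X\to l_p^d$ has {\em distortion} $1+\eps$ if, after rescaling,
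\[
\|x-y\|_p\le\|f(x)-f(y)\|_p\le(1+\eps)\|x-y\|_p\qquad(x,y\in X).
\]
Let $d_p(n,\eps)$ be the least $d$ such that every $X\subset L_p$ with at most $n$ points admits such a map. Let $d_p(n,\eps,\Delta)$ be the same quantity for sets whose {\em aspect ratio} (largest distance over smallest distance) is at most $\Delta$.

Ball \cite{Ball} showed that $d_p(n,0)\le\binom n2$. Two recent results concern fixed distortion. Naor and Ren \cite{NR} proved that $O(\log n)$ coordinates do not suffice for $p>2$. A preprint of OpenAI \cite{OAI} proves that $d_p(n,\eps)=n^{o(1)}$ for fixed $\eps>0$ and $1<p<\infty$. In $l_1$ polynomial lower bounds are known \cite{BC}, and they become nearly linear as $\eps\to0$ \cite{ACNN,Regev}. For $2<p<\infty$ we know of no earlier lower bound that is superpolynomial in $1/\eps$. It was thus conceivable that accuracy is about as cheap in $l_4$ as in $l_2$. We show that it is not.

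Throughout, $2<p<\infty$ is fixed, $n\ge12$, $0<\eps\le1$, and logarithms are natural. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line.

\begin{theorem}\label{thm_general}
\[
\frac{\log n}{1+C\sqrt\eps\,\log n}-\log\log n-C\ \le\ \log d_p(n,\eps)\ \le\ C\left(\frac{\log n}{\sqrt\eps}\right)^{p/(2p-1)}.
\]
The lower bound holds for sets of aspect ratio at most $7$. In particular,
\begin{align*}
d_p(n,\eps)&\ge n^{1-o(1)}&&\text{if }\ \eps\,(\log n)^2\to0,\\
d_p(n,\eps)&=n^{o(1)}&&\text{if }\ \eps\,(\log n)^{2-2/p}\to\infty.
\end{align*}
\end{theorem}

For example, at error $\eps=(\log n)^{-3}$, Euclidean data need $O(\log^7n)$ coordinates, while $l_4$ data can need $n^{1-o(1)}$.

\begin{theorem}\label{thm_aspect}
For all $\Delta\ge1$ we have $d_p(n,\eps,\Delta)\le\Delta^{C}e^{C/\sqrt\eps}\log n$. If $\Delta\ge7$ and $C/\log^2n\le\eps\le c$, then $d_p(n,\eps,\Delta)\ge e^{c/\sqrt\eps}\log n$.
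\end{theorem}

Hence for fixed $\Delta\ge7$ the factor $\eps^{-2}$ of the Johnson--Lindenstrauss lemma becomes $e^{\Theta(1/\sqrt\eps)}$. For $7\le\Delta\le n^{o(1)}$ the two theorems give the exact threshold: $n^{o(1)}$ coordinates suffice if and only if $\eps\log^2n\to\infty$.

For unrestricted aspect ratio, a factor $(\log n)^{2/p}$ separates our two thresholds. The upper bound in Theorem \ref{thm_general} contains the qualitative conclusion of \cite{OAI} for $p>2$. Its purpose is the regime $\eps\to0$, and we claim no improvement at fixed $\eps$.

\subsection{The Methodology}

Call $\log|x_i|^p$ the {\em level} of the $i$th coordinate of a unit vector $x\in l_p^d$. Nearly all of the mass $\sum_i|x_i|^p$ lies in a range of levels of length about $\log d$. In $L_p$, however, we can split a unit vector into two disjoint halves, normalize them, and repeat indefinitely. Each split raises the level by $\log2$. We show that an embedding must imitate each split on all but $O(\sqrt\eps)$ of the mass. It therefore needs a range of levels of length $\Omega(1/\sqrt\eps)$. The argument uses the quadrilateral inequality behind Enflo's notion of roundness \cite{Enflo}, and its bookkeeping is close in spirit to Regev's entropy proof for $l_1$ \cite{Regev}.

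The upper bounds show that this is essentially the only obstacle when the aspect ratio is small. We cut each coordinate smoothly into pieces, each occupying a range of $r$ levels. The error of order $1/r$ cancels, as in the IMS localization formula \cite{Simon}, leaving an error of order $1/r^2$. After rescaling, the pieces are bounded and sparse, so they can be added together at random.

For general data the cutting must respect all distance scales at once. We do this with a Lipschitz truncation, an idea from analysis \cite{AF}, built from averaging kernels like those used in Lipschitz extension \cite{JLS,LN}. The additional property we need is that, for each pair of points, the truncated increment decays geometrically below a single threshold.

\subsection{Paper Organization}

Section \ref{sec_lower} proves the lower bounds. Section \ref{sec_embed} turns truncations into embeddings. Section \ref{sec_trunc} gives two truncation strategies, one for each upper bound. The lemmas are proved in the appendices.

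\section{Lower Bounds from Repeated Splitting}\label{sec_lower}

\subsection{The Point Set}

For a dyadic interval $I\subset[0,1]$ let $v_I=|I|^{-1/p}1_I$, a unit vector in $L_p$. Put $\theta=2^{1/p-1}$. If $I',I''$ are the halves of $I$, then $\theta v_I=(v_{I'}+v_{I''})/2$. For $h\ge1$ define
\[
X_h=\{0\}\cup\{v_I,\ -v_I,\ \theta v_I:\ |I|\ge2^{-h}\}.
\]
This set has at most $6\cdot2^h$ points and diameter $2$. Distinct points are at distance at least $\min(1/2,1-\theta)>2/7$. So the aspect ratio is at most $7$.

Fix $I$ with $|I|>2^{-h}$ and write $v,v',v''$ for $v_I,v_{I'},v_{I''}$. Let $\xi$ be a real function on the seven points $0,\pm v',\pm v'',\theta v,v$, with $\xi(0)=0$. We regard $\xi$ as a vector in $\R^6$, with Euclidean norm $|\xi|$.

To a collinear triple $(P_0,P_1,P_2)$ with $P_1=(1-t)P_0+tP_2$, $0<t<1$, associate the form
\begin{equation}\label{eqn_line}
t^{1-p}|\xi(P_1)-\xi(P_0)|^p+(1-t)^{1-p}|\xi(P_2)-\xi(P_1)|^p-|\xi(P_2)-\xi(P_0)|^p.
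\end{equation}
We use the four triples $(-v',0,v')$, $(-v'',0,v'')$, $(v',\theta v,v'')$ and $(0,\theta v,v)$. If $a_1,\dots,a_4$ are the values of $\xi$ at $v',v'',-v',-v''$, and $a_5=a_1$, we also use
\begin{equation}\label{eqn_quad}
2^{p-2}\sum_{k=1}^4|a_k-a_{k+1}|^p-|a_1-a_3|^p-|a_2-a_4|^p.
\end{equation}
Let $\mathcal D(\xi)$ be the sum of these five forms. Each form becomes zero when every $|\xi(P)-\xi(P')|$ is replaced by the true distance $\|P-P'\|_p$.

Let $\mathcal Z\subset\R^6$ consist of the restrictions of the linear functions on $\mathrm{span}(v',v'')$ that vanish at $v'$ or at $v''$. It is a union of two lines.

\begin{lemma}\label{lem_stable}
For every $\xi\in\R^6$,\ \ $\mathcal D(\xi)\ge c\,|\xi|^{p-2}\,\mathrm{dist}(\xi,\mathcal Z)^2$.
\end{lemma}
\noindent{\bf Proof.} See Appendix \ref{app_stable}. $\Box$
\medskip

Now let $f:X_h\to l_p^d$ have distortion $1+\eps$, scaled as in the Introduction, with $f(0)=0$. Let $\mu_I$ be the measure on $\R$ that puts mass $|f(v_I)_i|^p$ at the point $\log|f(v_I)_i|^p$, for each nonzero coordinate $i$. Its total mass lies in $[1,(1+\eps)^p]$, it is supported on $(-\infty,p]$, and
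\begin{equation}\label{eqn_low}
\mu_I\big((-\infty,a)\big)\le de^a\qquad(a\in\R).
\end{equation}
Let $\mu_j$ be the average of $\mu_I$ over the intervals of length $2^{-j}$.

\begin{lemma}\label{lem_drift}
For all $a\in\R$ and $R\ge1$,
\[
\log2\cdot\sum_{j=0}^{h-1}\mu_j\big([a,a+R-1]\big)\le R\,\big(1+Ch\sqrt\eps\big).
\]
\end{lemma}
\noindent{\bf Proof.} See Appendix \ref{app_drift}. $\Box$

\subsection{The Nearly Linear Lower Bound}

Take $h=\lfloor\log_2(n/6)\rfloor$, $a=-\log(dh)$ and $R=\log(dh)+p+1$. By (\ref{eqn_low}), each term of the sum in Lemma \ref{lem_drift} is at least $1-1/h$. Therefore
\[
\log(dh)+p+1\ \ge\ \frac{(h-1)\log2}{1+Ch\sqrt\eps}.
\]
Since $(h-1)\log2\ge\log n-\log24$, this is the lower bound of Theorem \ref{thm_general}.

\subsection{Gaining the Factor $\log n$}

Let $C/\log^2n\le\eps\le c$ and $h=\lceil\eps^{-1/2}\rceil$. Take the union of $N=\lfloor n/(6\cdot2^h)\rfloor\ge\sqrt n$ disjointly supported copies of $X_h$. Its aspect ratio is still at most $7$. Let $f$ embed it in $l_p^d$ with distortion $1+\eps$.

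Put $\kappa=4^{-p}/2$, $a=\log(\kappa/d)$ and $R=c_1/\sqrt\eps$, where $c_1$ is a small constant. By Lemma \ref{lem_drift}, each copy contains an interval $I$ with $\mu_I([a,a+R-1])\le\kappa$. By (\ref{eqn_low}), the mass of $\mu_I$ below $a$ is also at most $\kappa$.

Delete from $f(v_I)$ all coordinates of level at most $a+R-1$. This moves the vector by at most $(2\kappa)^{1/p}=1/4$, and it leaves at most $k=2^pde^{1-R}/\kappa$ nonzero coordinates. For small $\eps$ we have $k\le d$.

We obtain $N$ such sparse vectors, of norm at most $2$ and at mutual distance at least $1/2$. Counting supports and comparing volumes gives $N\le(9ed/k)^k$. Hence $\log n\le CdRe^{-R}$, which is the lower bound of Theorem \ref{thm_aspect}.

\section{Embeddings from Truncations}\label{sec_embed}

Let $X\subset L_p$ have $n$ points and write $\rho(x,y)=\|x-y\|_p$. For a function $G:X\to\R$ and a pair $e=(x,y)$ of distinct points, put
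\[
\nabla_eG=\frac{G(x)-G(y)}{\rho(x,y)}.
\]
After a change of density the underlying measure is a probability measure. Evaluation at a random point then gives a random function $F:X\to\R$ with $\E|\nabla_eF|^p=1$ for all $e$. For a data matrix, $F$ is a uniformly random column multiplied by $D^{1/p}$. For a random variable $Z$ we write $\|Z\|_p=(\E|Z|^p)^{1/p}$.

Let $Q,\Gamma\ge1$. A {\em $(Q,\Gamma)$-truncation} is a jointly measurable family of random functions $F_\lambda:X\to\R$, $\lambda>0$, such that for every pair $e$:
\begin{itemize}
\item[(T1)] $|\nabla_eF_\lambda|\le Q\lambda$ for all $\lambda$.
\item[(T2)] There are random variables $H_e,M_e\ge0$ with $\|H_e\|_p\le Q$ and $\|M_e\|_p\le\Gamma$ such that
\[
\nabla_eF_\lambda=\nabla_eF\quad(\lambda\ge H_e),\qquad
|\nabla_eF_\lambda|\le M_e\,(\lambda/H_e)^{1/3}\quad(\lambda<H_e).
\]
\end{itemize}

A truncation lets us replace $F$ by bounded, sparse pieces.

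\begin{lemma}\label{lem_pieces}
Suppose a $(Q,\Gamma)$-truncation exists, and let $B=CQe^{\Gamma/\sqrt\eps}$. Then there is a finite measure $\nu$ on the $B$-Lipschitz functions $G:X\to\R$ such that, for every pair $e$,
\[
\nu(\nabla_eG\ne0)\le B^p,\qquad\left|\int|\nabla_eG|^p\,d\nu-1\right|\le C\eps.
\]
\end{lemma}
\noindent{\bf Proof.} See Appendix \ref{app_pieces}. $\Box$
\medskip

Each coordinate of the embedding is a random sum of these pieces.

\begin{lemma}\label{lem_sample}
Suppose a $(Q,\Gamma)$-truncation exists. Then $X$ embeds in $l_p^d$ with distortion $1+\eps$ for some
\[
d\le Q^Ce^{C\Gamma/\sqrt\eps}(\log n)^{2p+1}.
\]
If $X$ has aspect ratio at most $\Delta$, we can instead take $d\le(Q\Delta)^Ce^{C\Gamma/\sqrt\eps}\log n$.
\end{lemma}
\noindent{\bf Proof.} See Appendix \ref{app_sample}. $\Box$
\medskip

The dimension is polynomial in $Q$ but exponential in $\Gamma$. So it pays to accept a large $Q$ in exchange for a small $\Gamma$.

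\section{Two Truncation Strategies}\label{sec_trunc}

\subsection{The Single-Scale Strategy}

Suppose all distances lie in $[1,\Delta]$. Fix $x_0\in X$, and let $F_\lambda(x)$ be the point of $[-\lambda,\lambda]$ nearest to $F(x)-F(x_0)$. Then $|\nabla_eF_\lambda|\le2\lambda$.

For $e=(x,y)$ put $a=F(x)-F(x_0)$, $b=F(y)-F(x_0)$ and $H_e=\max(|a|,|b|)$. Then $\|H_e\|_p\le2\Delta$, and nothing is clipped when $\lambda\ge H_e$. Suppose $\lambda<H_e$ and, by symmetry, $a\ge|b|$. The clipped difference is zero if $b\ge\lambda$. It is $\lambda-b\le(a-b)\lambda/a$ if $0\le b<\lambda$, and it is at most $2\lambda\le2(a-b)\lambda/a$ if $b<0$.

So (T2) holds with $M_e=2|\nabla_eF|$, and we have a $(2\Delta,2)$-truncation. Lemma \ref{lem_sample} now gives the upper bound of Theorem \ref{thm_aspect}.

\subsection{The Multi-Scale Strategy}

In general we clip $F$ around a local mean at every scale. Fix $\alpha\ge7$ such that $K=n^{1/\alpha}\ge4$. For $x\in X$ and $w>0$ define a probability measure on $X$ by
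\[
\pi_{x,w}(z)=\frac1n\left(\frac{w}{t+\rho(x,z)}\right)^{\alpha},
\]
where $t=t(x,w)>0$ is the unique number that makes the total mass $1$.

Choose $U$ uniformly from $[0,1]$, independently of $F$. For $j\in\mathbb Z$ put
\[
w_j=2^{U-j},\qquad\pi_j^x=\pi_{x,w_j},\qquad t_j(x)=t(x,w_j),\qquad A_j(x)=\frac{w_j}{t_j(x)}.
\]
Define a maximal function, and a related quantity for each pair, by
\[
\Lambda(x)=\sup_j\sum_z\pi_j^x(z)\frac{|F(z)-F(x)|}{t_j(x)+\rho(x,z)},\qquad
V_e=2\alpha\big(\Lambda(x)+\Lambda(y)\big)+|\nabla_eF|.
\]

\begin{lemma}\label{lem_kernel}
Let $e=(x,y)$ and $\delta=\rho(x,y)$.
\begin{itemize}
\item[(a)] $1\le A_j(x)\le A_{j+1}(x)\le K$ and $\E\Lambda(x)^p\le\log_2K$.
\item[(b)] If $g:\R\to\R$ is $1$-Lipschitz, then $\big|\sum_z(\pi_j^x(z)-\pi_j^y(z))\,g(F(z))\big|\le\delta V_e$.
\item[(c)] If $t_j(x)\ge8\alpha\delta$, then $|\pi_j^y(z)/\pi_j^x(z)-1|\le3\alpha\delta/t_j(x)$ for all $z$.
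\end{itemize}
\end{lemma}
\noindent{\bf Proof.} See Appendix \ref{app_kernel}. $\Box$
\medskip

Let $m=\lceil\log_2K\rceil$, and define
\begin{align*}
b_j(x)&=\sum_z\pi_j^x(z)F(z),&
s_j(x)&=\sum_{z,z'}\pi_j^x(z)\pi_{j+1}^x(z')\,|F(z)-F(z')|,\\
S_j(x)&=\max_{0\le i\le m}2^{-i}s_{j+i}(x),&
\sigma_j(x)&=\max\big(0,\ \lambda w_j-S_j(x)\big).
\end{align*}
Thus $b_j$ is a local mean and $s_j$ is a local oscillation. Let $\Pi_j^x$ be the nearest-point map from $\R$ onto the window $[b_j(x)-\sigma_j(x),\,b_j(x)+\sigma_j(x)]$. The window shrinks to a point where the oscillation is too large. We pass $F(x)$ through all the windows, from fine to coarse:
\begin{equation}\label{eqn_trunc}
F_\lambda(x)=\lim_{N\to\infty}\Pi^x_{-N}\circ\Pi^x_{-N+1}\circ\cdots\circ\Pi^x_N\big(F(x)\big).
\end{equation}

\begin{lemma}\label{lem_multi}
The limit (\ref{eqn_trunc}) exists and is a $(Q,\Gamma)$-truncation with
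\[
Q=200\,\alpha K^2,\qquad\Gamma=C\alpha(\log K)^{1/p}.
\]
\end{lemma}
\noindent{\bf Proof.} See Appendix \ref{app_multi}. $\Box$
\medskip

To deduce the upper bound of Theorem \ref{thm_general}, put $R=(\eps^{-1/2}\log n)^{p/(2p-1)}$, and note that $R\ge\sqrt{\log n}$. If $R>(\log n)/7$, Ball's bound $d\le\binom n2$ suffices. Otherwise take $\alpha=(\log n)/R\ge7$, so that $K=e^R\ge4$. Lemmas \ref{lem_sample} and \ref{lem_multi} give
\[
\log d\le C\left(R+\log\log n+\frac{\log n}{\sqrt\eps}\,R^{1/p-1}\right)\le CR.
\]

\section{Conclusions}

For $p>2$, including the even values considered in \cite{Li}, the number of coordinates needed to keep all $l_p$ distances within $1+\eps$ grows exponentially in $1/\sqrt\eps$, until it is nearly the number of points. For bounded aspect ratio the optimal dimension is $e^{\Theta(1/\sqrt\eps)}\log n$. For arbitrary data and fixed $0<\gamma<1$, Theorem \ref{thm_general} shows that the best error that can be guaranteed with $n^\gamma$ coordinates lies between constant multiples of $(\log n)^{-2}$ and $(\log n)^{-2+2/p}$.

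We have not closed this last gap. It comes entirely from the supremum over scales in $\Lambda$, and we expect the lower bound to be the truth. We also do not determine the growth of $d_p(n,\eps)$ at fixed $\eps$. Finally, our lower bounds concern reduced data that are again measured in $l_p$. They do not apply to sketches decoded by other estimators.

\appendix

\section{Proof of Lemma \ref{lem_stable}}\label{app_stable}

By strict convexity, the form (\ref{eqn_line}) is nonnegative, and it vanishes exactly when $\xi(P_1)=(1-t)\xi(P_0)+t\xi(P_2)$. The form (\ref{eqn_quad}) is nonnegative because
\begin{align*}
|a_1-a_3|^p+|a_2-a_4|^p&\le\big(|a_1-a_3|^2+|a_2-a_4|^2\big)^{p/2}\\
&\le\Big(\sum_k|a_k-a_{k+1}|^2\Big)^{p/2}\le2^{p-2}\sum_k|a_k-a_{k+1}|^p.
\end{align*}
Since $p>2$, the first inequality is strict unless $a_1=a_3$ or $a_2=a_4$.

If $\mathcal D(\xi)=0$, the four triples force $\xi$ to be linear, and then (\ref{eqn_quad}) forces $\xi(v')\xi(v'')=0$. Conversely $\mathcal D$ vanishes on $\mathcal Z$. So $\mathcal Z$ is the zero set of $\mathcal D$.

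Both sides of the lemma are even and homogeneous of degree $p$. By compactness of the sphere and symmetry, it suffices to prove the inequality near the linear function $\xi_0$ with $\xi_0(v')=1$ and $\xi_0(v'')=0$. The five forms are $C^2$, nonnegative, and zero at $\xi_0$. So their gradients vanish there, and their Hessians are positive semidefinite. By Taylor's formula it suffices to show that the common kernel of the Hessians is $\R\xi_0$.

The vector $\xi_0$ is in this kernel. Let $\zeta$ be any vector in it, and subtract a multiple of $\xi_0$ so that $\zeta(v')=0$. When $\xi_0(P_0)\ne\xi_0(P_2)$, the Hessian of (\ref{eqn_line}) is a positive multiple of $\big(\zeta(P_1)-(1-t)\zeta(P_0)-t\zeta(P_2)\big)^2$. This applies to every triple except $(-v'',0,v'')$, and gives
\[
\zeta(-v')=0,\qquad\zeta(\theta v)=\zeta(v'')/2,\qquad\zeta(v)=\zeta(\theta v)/\theta.
\]
At $\xi_0$ all four side increments in (\ref{eqn_quad}) have absolute value $1$, and the term $|a_2-a_4|^p$ has zero Hessian because $p>2$. As $\zeta(\pm v')=0$, the Hessian of (\ref{eqn_quad}) evaluated on $\zeta$ is a positive multiple of $\zeta(v'')^2+\zeta(-v'')^2$. Hence $\zeta=0$.

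\section{Proof of Lemma \ref{lem_drift}}\label{app_drift}

Fix $I$ with $|I|>2^{-h}$, and let $\xi^i\in\R^6$ be the $i$th coordinate of $f$ on its seven points. The sum $\sum_i\mathcal D(\xi^i)$ is a fixed linear combination of the numbers $\|f(P)-f(P')\|_p^p$, and this combination is zero for the true distances. Therefore
\begin{equation}\label{eqn_budget}
\sum_i\mathcal D(\xi^i)\le C\eps,\qquad\sum_i|\xi^i|^p\le C.
\end{equation}

Let $\psi(u)=\min(R,\max(0,u-a))$ and $\Psi(t)=|t|^p\psi(\log|t|^p)$, with $\Psi(0)=0$. Then $\Psi$ is locally Lipschitz, and $|\Psi'(t)|\le2pR|t|^{p-1}$ almost everywhere. Put
\[
\Phi(\xi)=\Psi\big(2^{1/p}\xi(v)\big)-\Psi\big(\xi(v')\big)-\Psi\big(\xi(v'')\big).
\]
Since $2^{1/p}v=v'+v''$, the function $\Phi$ vanishes on $\mathcal Z$. A nearest point of $\mathcal Z$ to $\xi$ has norm at most $|\xi|$. So by Lemma \ref{lem_stable},
\[
|\Phi(\xi)|\le CR\,|\xi|^{p-1}\mathrm{dist}(\xi,\mathcal Z)\le CR\,|\xi|^{p/2}\mathcal D(\xi)^{1/2}.
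\]
By the Cauchy--Schwarz inequality and (\ref{eqn_budget}), $\sum_i|\Phi(\xi^i)|\le CR\sqrt\eps$. Dividing by $2$ and averaging over the intervals of length $2^{-j}$, we obtain
\[
\int\psi(u+\log2)\,d\mu_j(u)\le\int\psi\,d\mu_{j+1}+CR\sqrt\eps.
\]
The difference $\psi(u+\log2)-\psi(u)$ is nonnegative, and it equals $\log2$ on $[a,a+R-1]$. Subtract $\int\psi\,d\mu_j$ from both sides and sum over $j<h$:
\[
\log2\cdot\sum_{j<h}\mu_j\big([a,a+R-1]\big)\le\int\psi\,d\mu_h+ChR\sqrt\eps\le R(1+\eps)^p+ChR\sqrt\eps.
\]
The lemma follows, since $(1+\eps)^p\le1+C\sqrt\eps$.

\section{Proof of Lemma \ref{lem_pieces}}\label{app_pieces}

Fix a smooth $\phi\ge0$ supported in $[0,1]$ with $\int\phi^p=1$. Put $r=\Gamma/\sqrt\eps\ge1$ and
\[
G_s=-\frac1r\int_\R\phi'\Big(\frac{u-s}r\Big)F_{e^u}\,du\qquad(s\in\R).
\]
Only increments matter, so we may first normalize each $F_\lambda$ to vanish at a fixed point of $X$. By (T1), the function $e^{-s}G_s$ is $CQe^r$-Lipschitz.

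Let $\mathrm P$ be the underlying probability measure. Let $\nu$ be the image of $d\mathrm P\cdot e^{ps}\,ds/r$ under the map to $e^{-s}G_s$, with the constant functions discarded.

Fix a pair $e$. If $e^s\ge H_e$, then $\nabla_eF_{e^u}$ is constant for $u\ge s$, and so $\nabla_eG_s=0$. Hence
\[
\nu(\nabla_eG\ne0)\le\E\int_{-\infty}^{\log H_e}e^{ps}\,\frac{ds}r\le Q^p.
\]
In particular $\nu$ is finite. Also $\int|\nabla_eG|^pd\nu=\E\int|\nabla_eG_s|^p\,ds/r$, and it remains to estimate this quantity.

Put $g=\nabla_eF$. If $H_e=0$, then (T1) and (T2) give $g=0$ and $\nabla_eG_s=0$. Otherwise substitute $v=(\log H_e-s)/r$, and split the integral defining $G_s$ at $u=\log H_e$. By (T2),
\[
\nabla_eG_s=g\,\phi(v)+\beta(v),\qquad
\beta(v)=-\frac1r\int_0^\infty\phi'\Big(v-\frac\tau r\Big)T(\tau)\,d\tau,
\]
where $|T(\tau)|\le M_ee^{-\tau/3}$. Minkowski's inequality gives $\|\beta\|_{L_p(dv)}\le CM_e/r$.

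Because $\int\phi^{p-1}\phi'=0$, we have $\big|\int\phi^{p-1}(v)\phi'(v-\tau/r)\,dv\big|\le C\tau/r$. Therefore
\[
\left|\int\phi^{p-1}\beta\,dv\right|\le\frac{CM_e}{r^2}.
\]
For real $a,b$ we have $\big||a+b|^p-|a|^p-p|a|^{p-2}ab\big|\le C(|a|^{p-2}b^2+|b|^p)$. Apply this with $a=g\phi(v)$ and $b=\beta(v)$, and integrate:
\[
\left|\int|\nabla_eG_s|^p\,\frac{ds}r-|g|^p\right|
\le C\left(\frac{|g|^{p-1}M_e}{r^2}+\frac{|g|^{p-2}M_e^2}{r^2}+\frac{M_e^p}{r^p}\right).
\]
We have $\E|g|^p=1$. By H\"older's inequality, the right side has expectation at most $C\Gamma^2/r^2=C\eps$.

\section{Proof of Lemma \ref{lem_sample}}\label{app_sample}

It suffices to obtain distortion $1+C\eps$ for small $\eps$, and then to rescale $\eps$. Take $\nu$ and $B$ from Lemma \ref{lem_pieces}, and put $q=\eps B^{-3p}$. Let $Y:X\to\R$ be the sum of the points of a Poisson process with intensity $q\nu$.

Call a summand $G$ {\em active} on $e$ if $\nabla_eG\ne0$. The number $N_e$ of active summands is Poisson, with mean $a_e\le qB^p\le\eps$, and $|\nabla_eY|\le BN_e$. The event $N_e=1$ contributes $e^{-a_e}q\int|\nabla_eG|^pd\nu$ to $\E|\nabla_eY|^p$. The event $N_e\ge2$ contributes at most $CB^pa_e^2\le C\eps q$. Thus
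\begin{equation}\label{eqn_mean}
\big|\E|\nabla_eY|^p-q\big|\le C\eps q.
\end{equation}

Take independent copies $Y_1,\dots,Y_d$, and let $Z_i=|\nabla_eY_i|^p$ and $k=3\log n$. Poisson moments give $\|Z_i\|_k\le C(Bk)^p$. By symmetrization and Khintchine's inequality,
\[
\Big\|\frac1d\sum_iZ_i-\E Z_1\Big\|_k\le C\sqrt{k/d}\,(Bk)^p.
\]
For $d=\lceil Ck^{2p+1}B^{2p}/(\eps q)^2\rceil$, Markov's inequality shows that the deviation exceeds $\eps q$ with probability at most $n^{-3}$. By a union bound over the pairs, $(Y_1,\dots,Y_d)$ has distortion $1+C\eps$ with positive probability. This proves the first bound.

For the second, scale the distances into $[1,\Delta]$ and fix $x_0\in X$. Let $Y'(x)$ be the point of $[-B\Delta,B\Delta]$ nearest to $Y(x)-Y(x_0)$. Then $|\nabla_eY'|\le\min(|\nabla_eY|,2B\Delta)$.

Let $e=(x,y)$. If exactly one summand is nonconstant on $\{x,y,x_0\}$, then $\nabla_eY'=\nabla_eY$. This event contributes at least $e^{-3\eps}q\int|\nabla_eG|^pd\nu$ to $\E|\nabla_eY'|^p$. So (\ref{eqn_mean}) also holds for $Y'$. By Hoeffding's inequality, $\lceil C(2B\Delta)^{2p}(\eps q)^{-2}\log n\rceil$ independent copies of $Y'$ suffice.

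\section{Proof of Lemma \ref{lem_kernel}}\label{app_kernel}

(a) The number $t=t(x,w)$ solves $\sum_z(t+\rho(x,z))^{-\alpha}=nw^{-\alpha}$. The left side lies between $t^{-\alpha}$ and $nt^{-\alpha}$, so $1\le w/t\le K$. Put
\[
\eta(w)=\sum_z\pi_{x,w}(z)\frac{\rho(x,z)}{t+\rho(x,z)}\in[0,1).
\]
Implicit differentiation gives $d\log t/d\log w=1/(1-\eta)$. Hence
\[
\frac{d\log(w/t)}{d\log w}=-\frac\eta{1-\eta}\le-\eta.
\]
This proves that $A_j$ is nondecreasing in $j$, and that $\int_0^\infty\eta(w)\,dw/w\le\log K$.

For fixed $U$, Minkowski's inequality shows that the $j$th sum in the definition of $\Lambda(x)$ has $L_p$ norm at most $\eta(w_j)$. Therefore
\[
\E\Lambda(x)^p\le\E\sum_j\eta(w_j)^p\le\frac1{\log2}\int_0^\infty\eta(w)\frac{dw}w\le\log_2K.
\]

(b) We have $t_j(x)+\delta+\rho(y,z)\ge t_j(x)+\rho(x,z)$ for all $z$, so $t_j(y)\le t_j(x)+\delta$. The same holds with $x$ and $y$ exchanged. Hence the numbers $a_z=t_j(x)+\rho(x,z)$ and $a_z'=t_j(y)+\rho(y,z)$ differ by at most $2\delta$. Note that $\pi_j^y(z)/\pi_j^x(z)=(a_z/a_z')^\alpha$.

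We may replace $g(F(z))$ by $g(F(z))-g(F(x))$, whose absolute value is at most $|F(z)-F(x)|$. Where $\pi_j^x(z)\ge\pi_j^y(z)$, Bernoulli's inequality bounds the difference of the two weights by $2\alpha\delta\,\pi_j^x(z)/a_z$. These $z$ contribute at most $2\alpha\delta\Lambda(x)$.

For the other $z$, the difference is at most $2\alpha\delta\,\pi_j^y(z)/a_z'$, and these differences sum to at most $1$. Using $|F(z)-F(x)|\le|F(z)-F(y)|+|F(y)-F(x)|$, we see that they contribute at most $2\alpha\delta\Lambda(y)+\delta|\nabla_eF|$.

(c) Put $u=2\delta/t_j(x)$, so that $\alpha u\le1/4$ and $|a_z'/a_z-1|\le u$. Then $1-\alpha u\le(a_z/a_z')^\alpha\le(1-\alpha u)^{-1}\le1+\frac43\alpha u$.

\section{Proof of Lemma \ref{lem_multi}}\label{app_multi}

Fix $F$ and $U$. Quantities written without an argument are evaluated at $x$.

\paragraph{Existence.}
All values in (\ref{eqn_trunc}) stay in $[\min F,\max F]$, and the $j$th window contains this interval when $j$ is sufficiently negative. The maps $\Pi_j^x$ are $1$-Lipschitz, and the lengths of the windows tend to zero as $j\to\infty$. So the limit exists.

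\paragraph{The threshold.}
Put $q_j=\sum_z\pi_j^x(z)|F(z)-F(x)|$ and $H(x)=\sup_js_j/w_j$. Since $\sum_z\pi_j^x(z)(t_j+\rho(x,z))^\alpha=w_j^\alpha$, we have $q_j\le\mathrm{Lip}(F)\,w_j$. Also $s_j\le q_j+q_{j+1}$. So $H$ is finite and $b_j\to F(x)$ as $j\to\infty$.

By Jensen's inequality, both $|b_{j+1}-b_j|$ and $\sum_z\pi_j^x(z)|F(z)-b_{j+1}|$ are at most $s_j$. Hence
\begin{equation}\label{eqn_q}
|F(x)-b_j|\le q_j\le\sum_{l\ge j}s_l\le2w_jH.
\end{equation}
If $\lambda\ge3H$, then $\sigma_j\ge2w_jH$, so every window contains $F(x)$. Thus
\begin{equation}\label{eqn_exact}
F_\lambda(x)=F(x)\qquad\text{for }\lambda\ge3H(x).
\end{equation}

Next we compare $H$ with $\Lambda$. If $\rho(x,z)\ge3t_j$, then $\pi_{j+1}^x(z)\le(2/3)^\alpha\pi_j^x(z)$. If $\rho(x,z)<3t_j$, then $t_{j+1}+\rho(x,z)\le4t_j$. So $q_{j+1}\le(2/3)^\alpha q_j+4t_j\Lambda$, and (\ref{eqn_q}) gives
\[
q_{j+1}/w_{j+1}\le4(2/3)^\alpha H+8\Lambda/A_j.
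\]
Now use $s_l\le q_l+q_{l+1}$, the monotonicity of $A_j$, and $6(2/3)^\alpha\le1/2$. We find that $s_l/w_l\le H/2+12\Lambda/A_j$ for all $l>j$. This has two consequences:
\begin{align}
&H\le24\Lambda;\label{eqn_H}\\
&\text{if $H>0$ and $s_l/w_l\le H/2$ for all $l\le j$, then }A_j\le24\Lambda/H.\label{eqn_record}
\end{align}

\paragraph{Comparing two points.}
Fix $e=(x,y)$ and $\delta=\rho(x,y)$, and put
\[
D_i=|b_i(x)-b_i(y)|+|\sigma_i(x)-\sigma_i(y)|.
\]
After the $j$th windows have been applied, the values at $x$ and $y$ differ by at most $D_j+2\sigma_j(x)$. Each later step takes the median of the current value and the two endpoints of a window. The median is $1$-Lipschitz for the maximum norm. So for every $j$,
\begin{equation}\label{eqn_median}
|F_\lambda(x)-F_\lambda(y)|\le\sup_{i\le j}D_i+2\sigma_j(x).
\end{equation}
Lemma \ref{lem_kernel}(b) gives $|b_i(x)-b_i(y)|\le\delta V_e$. Applied to one measure at a time, it also gives
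\begin{equation}\label{eqn_s}
|s_l(x)-s_l(y)|\le2\delta V_e.
\end{equation}
Letting $j\to\infty$ in (\ref{eqn_median}), we obtain
\begin{equation}\label{eqn_uniform}
|\nabla_eF_\lambda|\le3V_e\qquad\text{for all }\lambda.
\end{equation}

\paragraph{A bound for small $\lambda$.}
Let $j_0$ be the least index with $S_{j_0}(x)\ge\lambda w_{j_0}$, or $\infty$ if there is none. Let $k$ be an integer with $0\le k\le m$, and suppose that $A_l(x)\le A$ for all $l\le j_0+k+1$. We claim that
\begin{equation}\label{eqn_claim}
|\nabla_eF_\lambda|\le100\cdot2^k\alpha A\lambda+2^{-k}V_e\,1_{\{k<m\}}.
\end{equation}

Let $J$ be the largest index with $w_J\ge2^{k+4}\alpha A\delta$. We apply (\ref{eqn_median}) with $j=\min(j_0,J)$. Either $\sigma_j(x)=0$ or $j=J$. In both cases $2\sigma_j(x)\le64\cdot2^k\alpha A\lambda\delta$.

Fix $i\le j$ and put $\zeta=6\cdot2^k\alpha A\delta/w_i\le3/8$. For $i\le l\le i+k+1$ we have $t_l(x)\ge w_l/A\ge8\alpha\delta$. So by Lemma \ref{lem_kernel}(c), $\pi_l^y/\pi_l^x$ lies in $[1-\zeta,1+\zeta]$. Since $i-1<j_0$,
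\[
|b_i(x)-b_i(y)|\le\zeta\sum_z\pi_i^x(z)|F(z)-b_{i-1}(x)|\le\zeta s_{i-1}(x)\le2\zeta\lambda w_i.
\]
Next, at either point,
\[
\sigma_i=\lambda w_i-\max_{0\le l\le m}\min\big(\lambda w_i,\ 2^{-l}s_{i+l}\big).
\]
For $l\le k$, the number $s_{i+l}(y)$ lies between $(1-\zeta)^2s_{i+l}(x)$ and $(1+\zeta)^2s_{i+l}(x)$. So the $l$th minimum changes by at most $3\zeta\lambda w_i$ between $x$ and $y$. For $k<l\le m$ it changes by at most $2^{-k}\delta V_e$, by (\ref{eqn_s}). Therefore
\[
D_i\le30\cdot2^k\alpha A\lambda\delta+2^{-k}\delta V_e\,1_{\{k<m\}},
\]
and (\ref{eqn_claim}) follows.

\paragraph{Property (T1).}
Take $k=m$ and $A=K$ in (\ref{eqn_claim}). Since $2^m\le2K$, we get $|\nabla_eF_\lambda|\le200\alpha K^2\lambda$.

\paragraph{Property (T2).}
Put $H_e=3\max(H(x),H(y))$ and $M_e=CV_e$. By (\ref{eqn_H}) and Lemma \ref{lem_kernel}(a),
\[
\|H_e\|_p\le144(\log_2K)^{1/p}\le Q,\qquad\|M_e\|_p\le C\alpha(\log K)^{1/p}.
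\]
By (\ref{eqn_exact}), $\nabla_eF_\lambda=\nabla_eF$ for $\lambda\ge H_e$.

Now let $\lambda<H_e$. By symmetry assume $H=H(x)\ge H(y)$, and put $\tau=\lambda/H$. It remains to show that $|\nabla_eF_\lambda|\le CV_e\tau^{1/3}$.

If $\tau\ge1/32$, this follows from (\ref{eqn_uniform}). If $\tau\le K^{-3}$, then (T1) and (\ref{eqn_H}) give $|\nabla_eF_\lambda|\le CV_eK^2\tau\le CV_e\tau^{1/3}$.

Finally suppose $K^{-3}<\tau<1/32$. Then $j_0$ is finite. Let
\[
k=\min\big(m-2,\ \lfloor\log_4(1/(32\tau))\rfloor\big)\ge0.
\]
For $l<j_0$ we have $s_l/w_l<\lambda$. For $l=j_0-1+i$ with $1\le i\le k+2\le m$, the inequality $S_{j_0-1}<\lambda w_{j_0-1}$ gives $s_l/w_l\le4^i\lambda\le H/2$. So (\ref{eqn_record}) applies with $j=j_0+k+1$, and we may take $A=24\Lambda(x)/H$ in (\ref{eqn_claim}). Since $2\alpha\Lambda(x)\le V_e$, this yields
\[
|\nabla_eF_\lambda|\le CV_e\big(2^k\tau+2^{-k}\big)\le CV_e\big(\sqrt\tau+1/K\big)\le CV_e\,\tau^{1/3}.
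\]
This completes the proof.

\end{document}
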